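\documentclass[preprint,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\begin{document}
\begin{frontmatter}
\title{A correction and a short proof of the error bound for community detection in multi-layer bipartite networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Debiased spectral co-clustering is a natural way to detect communities in multi-layer bipartite networks. Qing (2024) stated a bound on its clustering error under the multi-layer degree-corrected stochastic co-block model. We show that this bound is false as stated: when one side of the network is much larger than the other, no estimator attains it. We then give a short proof of a corrected bound, which has one additional term, under the original assumptions. For balanced networks the original rate is recovered at all densities precisely when the side being clustered is not too large, and this includes all networks with sides of comparable size. For balanced networks of any shape, it suffices to add a term that is exponentially small in the expected degree, and such a term is unavoidable. The proof uses no decoupling, leave-one-out construction, net argument or Davis--Kahan theorem.
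\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}
Many data sets record several kinds of ties between two populations, such as customers who view, buy and review products. These data form a multi-layer bipartite network, and community detection looks for groups on each side that persist across the layers. The usual statistical framework is the stochastic block model \citep{holland}, with its degree-corrected \citep{karrer} and bipartite \citep{rohe} extensions.

A successful approach is to delete the diagonal of a Gram matrix and cluster the leading eigenvectors. \citet{leilin} developed it for multi-layer undirected networks, and \citet{su} for directed ones. Both control the quadratic noise by decoupling a matrix-valued $U$-statistic, and their main theorems assume bounded expected degrees in each layer. For one bipartite layer, \citet{nst} applied a matrix Bernstein inequality to the independent columns, and \citet{brauntyagi} brought in the norm bound of \citet{bvh}. \citet{braun} proved exact recovery by a Feige--Ofek argument and a leave-one-out analysis. \citet{qing26} obtained exact recovery for one degree-corrected layer under stronger density conditions.

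\citet{qing24} considered $L$ degree-corrected layers with $n_r$ row nodes and $n_c$ column nodes, and proposed the algorithm NcDSoS. For a balanced network of density $\rho$, Theorem 1 of that paper bounds the error on the row nodes by
\begin{align}\label{rate}
O\Big(\frac{\log(n_r+n_c+L)}{\rho^2n_rn_cL}+\frac1{n_r^2}\Big).
\end{align}
Its proof applies the matrix Bernstein inequality to summands built from the products $A_l(i,m)A_l(j,m)$. These share factors and are not independent. The gap cannot be filled, because the theorem is false as printed. We therefore do not prove that statement in full, and our contributions are the following.
\begin{itemize}
\item We give a counterexample that applies to every estimator (Proposition \ref{lower}).
\item We give a short proof of the stated bound with one added term (Theorem \ref{main}). It allows any density, any number of communities and any degree heterogeneity. The error is capped at one, and the cap can be removed when the communities have comparable sizes.
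\item We identify cases in which the added term can be dropped (Corollary \ref{cor}). For balanced networks, (\ref{rate}) holds at all densities if $n_r=O(n_cL\log(n_r+n_c+L))$, and this condition cannot be weakened.
\item For balanced networks of any shape, we show that (\ref{rate}) becomes true after adding $e^{-c\rho n_cL}$ (Theorem \ref{tall}). This is a supplement, and the main proof does not use it.
\end{itemize}

The main proof rests on two simplifications. The quadratic noise is bounded by a few lines of walk counting for low-degree columns, and by a squared norm for the other columns. The linear noise is clipped row by row: the clipped part is too small to change a label, and the remainder concentrates because it is a distance to a convex set.

Several ingredients have precedents. The split into linear and quadratic noise is that of \citet{leilin}, and combining Bernstein's inequality over columns with a combinatorial moment bound is the idea of \citet{nst}. That the linear term need only be small in most rows underlies the work of \citet{afw}, and \citet{zhang} uses a related truncation of eigenvectors. Our K-means step adapts the argument of \citet{leirinaldo}.

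Section \ref{sec2} recalls the model and Section \ref{sec3} the algorithm. Section \ref{sec4} states the results, and Section \ref{sec5} concludes. All proofs are in \ref{proofs}.

\emph{Notation.} We write $[m]=\{1,\dots,m\}$ and $N=n_r+n_c+L$. For a matrix $X$, the transpose is $X'$, the $i$-th row is $X_i$, the spectral and Frobenius norms are $\|X\|$ and $\|X\|_F$, and $\off(X)=X-\diag(X)$. For vectors, $\|\cdot\|$ is the Euclidean norm. The symbols $C,c,\lesssim,\asymp$ involve absolute constants, except that in statements about balanced networks they may depend on the constants defining balance and on $c_1$ below.

\section{The multi-layer degree-corrected stochastic co-block model}\label{sec2}
The row nodes are partitioned into nonempty communities $\mathcal C_{r,1},\dots,\mathcal C_{r,K_r}$, with membership matrix $Z_r\in\{0,1\}^{n_r\times K_r}$. Their smallest and largest sizes are $n_{r,\min}$ and $n_{r,\max}$. The degree parameters $\theta_r\in(0,1]^{n_r}$ have extreme values $\theta_{r,\min}$ and $\theta_{r,\max}$, and $\Theta_r$ is the diagonal matrix they form. The subscript $c$ denotes the same objects for column nodes.

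\begin{defin}[\citealp{qing24}]
Given $B_1,\dots,B_L\in[0,1]^{K_r\times K_c}$, the multi-layer DC-ScBM consists of adjacency matrices $A_1,\dots,A_L$ whose entries are independent Bernoulli variables with $\E A_l=\Omega_l:=\Theta_rZ_rB_lZ_c'\Theta_c$.
\end{defin}

We place the layers side by side and write
\[
A=[A_1,\dots,A_L],\qquad \Omega=\E A,\qquad W=A-\Omega .
\]
The results involve the quantities
\[
v_r=\theta_{r,\max}\|\theta_r\|_1\|\theta_c\|^2L,\qquad
b_r=\theta_{r,\max}^2\|\theta_c\|^2L,\qquad
\mu_r=n_r\theta_{r,\max}\theta_{c,\max},\qquad
\kappa_r=\frac{\theta_{r,\max}^2n_{r,\max}}{\theta_{r,\min}^2n_{r,\min}} .
\]
Transposing every layer exchanges $r$ and $c$. We state everything for row nodes, and the same statements hold for column nodes.

\section{Algorithm}\label{sec3}
The algorithm relies on the following standard description of the signal.

\begin{lem}\label{pop}
Suppose that $\sum_lB_lB_l'\succeq c_1LI$ with $c_1>0$, and put $\lambda=c_1\theta_{r,\min}^2\theta_{c,\min}^2n_{r,\min}n_{c,\min}L$. Let $U$ be $\Theta_rZ_r$ with its columns scaled to unit length. Then $U'U=I$, $\Omega=UU'\Omega$ and $\Omega\Omega'\succeq\lambda UU'$. The only nonzero entry in each row of $U$ is at least $(\kappa_rn_{r,\min})^{-1/2}$.
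\end{lem}

Thus the direction of a row of $U$ determines the community of the node. NcDSoS estimates the range of $U$ from the debiased matrix $\sum_l(A_lA_l'-D_l^r)$, where $D_l^r$ is the diagonal matrix of row degrees in layer $l$. Since $A$ is binary, this matrix equals $\off(AA')$.

\begin{algorithm}
\caption{NcDSoS for the row nodes \citep{qing24}}
\begin{algorithmic}[1]
\State Form $S=\off(AA')$.
\State Find the $K_r$ eigenvalues of $S$ of largest magnitude and orthonormal eigenvectors, so that $S\hat U=\hat U\hat\Lambda$.
\State Set $x_i=\hat U_i/\|\hat U_i\|$, with $x_i=0$ if $\hat U_i=0$.
\State Return the K-means partition $\hat{\mathcal C}_{r,1},\dots,\hat{\mathcal C}_{r,K_r}$ of $x_1,\dots,x_{n_r}$.
\end{algorithmic}
\end{algorithm}

As usual, K-means refers to a global minimizer of $\sum_i\|x_i-\hat y_{\hat z(i)}\|^2$ over labels $\hat z$ and centers $\hat y_1,\dots,\hat y_{K_r}$.

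\section{Theoretical properties}\label{sec4}
We keep the loss and the two assumptions of \citet{qing24}. The clustering error is
\[
\hat f_r=\min_\pi\max_{k\in[K_r]}\frac{|\mathcal C_{r,k}\,\triangle\,\hat{\mathcal C}_{r,\pi(k)}|}{|\mathcal C_{r,k}|},
\]
where $\pi$ ranges over the permutations of $[K_r]$.

\begin{assum}\label{A1}
$\min(v_r,v_c)\ge\log N$.
\end{assum}
\begin{assum}\label{A2}
$\sum_lB_lB_l'\succeq c_1LI$ and $\sum_lB_l'B_l\succeq c_1LI$ for a constant $c_1>0$.
\end{assum}

In our notation, Theorem 1 of \citet{qing24} asserts that under these assumptions, with probability $1-o(1/N)$,
\begin{align}\label{claim}
\hat f_r=O\Big(K_r^2\kappa_r\frac{v_r\log N+b_r^2}{\lambda^2}\Big).
\end{align}
Call the network \emph{balanced} if $K_r$ and $K_c$ are bounded, the communities on each side have comparable sizes, and all degree parameters are of order $\sqrt\rho$. Then $\kappa_r\asymp1$, $v_r\asymp\lambda\asymp\rho^2n_rn_cL$, $b_r\asymp v_r/n_r$ and $\mu_r\asymp\rho n_r$, so (\ref{claim}) becomes (\ref{rate}). The obstruction to this bound is that adding row nodes reveals nothing about a row node that has no edges.

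\begin{prop}\label{lower}
Let $K_r=K_c=2$ and $B_l=I$, let all degree parameters equal $\sqrt\rho$, and let the two communities on each side have equal sizes. Put $\beta=(1-\rho)^{n_cL}$ and suppose that $n_r\beta\to\infty$. For every estimator there is a choice of the row partition for which $\PP(\hat f_r\ge\beta/4)\to1$.
\end{prop}

Take any sequence with $n_r,n_c$ even and $n_r/(n_cL\log N)\to\infty$, for example $n_c=L$ and $n_r=L^3$. Set $\rho=1/(n_cL)$. Then $v_r=v_c=n_r/(n_cL)$, both assumptions hold, and the right side of (\ref{claim}) tends to zero. However $\beta\ge1/4$, so $\hat f_r\ge1/16$ with probability tending to one. Hence (\ref{claim}) is false in general.

The corrected theorem follows from three lemmas, stated under Assumptions \ref{A1} and \ref{A2}. The first is deterministic. It says that a perturbation which is small in every row costs nothing.

\begin{lem}\label{km}
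Suppose that $\hat U=UT+Y^0+Y$, where $T$ is any $K_r\times K_r$ matrix and every row of $Y^0$ has length at most $1/(50\sqrt{\kappa_rn_r})$. Then $\min(\hat f_r,1)\le2500K_r\kappa_r\|Y\|^2$.
\end{lem}

The other two control the quadratic and the linear noise.

\begin{lem}\label{quad}
With probability $1-O(N^{-2})$, $\|\off(WW')\|\lesssim\sqrt{v_r\log N}+\mu_r$.
\end{lem}

\begin{lem}\label{lin}
Suppose that $\mu_r\le v_r$, and put $t=\lambda/(100\sqrt{\kappa_rn_r})$. Obtain $G$ from $W\Omega'$ by scaling each row longer than $t$ down to length $t$, and let $H=W\Omega'-G$. With probability at least $1-N^{-2}$,
$\|H\|\lesssim\sqrt{v_r\log N}+\sqrt{\kappa_r}\,\mu_rv_r/\lambda$.
\end{lem}

We can now state the main result.

\begin{thm}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, with probability $1-O(N^{-2})$, the output of NcDSoS satisfies
\[
\min(\hat f_r,1)\le CK_r\bigg\{\kappa_r\frac{v_r\log N+b_r^2}{\lambda^2}+\Big(\frac{\kappa_r\mu_rv_r}{\lambda^2}\Big)^2\bigg\}.
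\]
\end{thm}

The first term is the bound (\ref{claim}), with $K_r$ in place of $K_r^2$. The second is the correction, of order $(\rho n_cL)^{-2}$ for balanced networks. The cap on $\hat f_r$ matters only when the right side is at least one.

\begin{cor}\label{cor}
Under the same assumptions, the following hold with probability $1-O(N^{-2})$.
\begin{enumerate}
\item[(a)] If $\mu_r=O(\log N)$ or $\kappa_r\mu_r^2v_r=O(\lambda^2\log N)$, then (\ref{claim}) holds for $\min(\hat f_r,1)$. If also $n_{r,\max}/n_{r,\min}=O(1)$, it holds for $\hat f_r$ itself.
\item[(b)] If the network is balanced and $n_r=O(n_cL\log N)$, then $\hat f_r$ is bounded by (\ref{rate}).
\end{enumerate}
\end{cor}

Part (a) covers the sparse regime of \citet{leilin} and \citet{su}, now with degree correction. Part (b) covers both sides of every balanced network with $n_r\asymp n_c$, for all $L$ and $\rho$. The counterexample above shows that its condition on the dimensions is sharp. For the remaining dimensions, the correction can be made exponentially small.

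\begin{thm}\label{tall}
For a balanced network satisfying Assumptions \ref{A1} and \ref{A2}, with probability $1-O(N^{-2})$,
\[
\hat f_r\lesssim\frac{\log N}{\rho^2n_rn_cL}+\frac1{n_r^2}+e^{-c\rho n_cL}.
\]
\end{thm}

In particular, (\ref{rate}) holds for every shape once $\rho n_cL\ge C\log n_r$. Since $\beta\ge e^{-2\rho n_cL}$ for $\rho\le1/2$, Proposition \ref{lower} shows that the last term is necessary, up to the value of $c$.

\section{Conclusion}\label{sec5}
The published error bound for NcDSoS omits a term that depends on the degrees of the nodes being clustered. With this term restored, the bound follows from standard concentration inequalities and the eigenvector equation. For balanced networks we have determined the missing term up to a constant in the exponent. For strongly heterogeneous networks we do not claim that the added term in Theorem \ref{main} is the smallest possible, and finding its exact order is a natural next question.

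\appendix
\section{Proofs}\label{proofs}
We drop the subscript $r$ and put $m=n_cL$, $\ell=\log N$ and $p=\theta_{r,\max}\theta_{c,\max}$, so that $\mu=np$. Let $z(i)$ be the community of row node $i$, and let $\phi\in\mathbb R^m$ consist of $L$ copies of $\theta_c$. Then $n+m\le N^2$ and
\begin{align}\label{basic}
\Omega_{ij}\le\theta_i\phi_j\le p,\qquad v=\theta_{\max}\|\theta\|_1\|\phi\|^2\ge\ell,\qquad \|\Omega_i\|^2\le b\le v,\qquad \|\Omega\|_F^2\le v .
\end{align}
Besides Weyl's inequality and the scalar inequalities of Hoeffding and Bernstein, we use three general results.
\begin{enumerate}
\item[(I1)] \citep[Theorem 6.2]{tropp} Let $X_j$ be independent centered symmetric $n\times n$ matrices with $\|\E X_j^q\|\le\frac{q!}2\tau^{q-2}\sigma_j^2$ for all integers $q\ge2$. Then $\PP(\|\sum_jX_j\|\ge x)\le2n\exp\{-x^2/(2\sum_j\sigma_j^2+2\tau x)\}$.
\item[(I2)] \citep[Corollary 3.12 and Remark 3.13, applied to the symmetric dilation]{bvh} Let $X$ be an $n\times m$ matrix with independent centered entries in $[-1,1]$, whose variances sum to at most $\sigma^2$ in each row and each column. Then $\PP(\|X\|\ge C\sigma+x)\le(n+m)e^{-x^2/C}$.
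\item[(I3)] \citep[Theorem 6.10]{blm} If $h$ is a convex $1$-Lipschitz function of independent variables in $[0,1]$, then $\PP(h>\E h+\sqrt{2x})\le e^{-x}$.
\end{enumerate}

\subsection{Proof of Lemma \ref{pop}}
\begin{proof}
The columns of $\Theta Z$ have disjoint supports, and their squared lengths lie between $\theta_{\min}^2n_{\min}$ and $\theta_{\max}^2n_{\max}$. This gives $U'U=I$, $\Omega=UU'\Omega$ and the bound on the entries. Since $Z_c'\Theta_c^2Z_c\succeq\theta_{c,\min}^2n_{c,\min}I$,
\[
\Omega\Omega'=\Theta Z\Big(\sum_lB_lZ_c'\Theta_c^2Z_cB_l'\Big)Z'\Theta\succeq c_1L\theta_{c,\min}^2n_{c,\min}\,\Theta ZZ'\Theta\succeq\lambda UU'.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{lower}}
\begin{proof}
Group the row nodes in pairs, and let an independent fair coin decide which member of each pair is in the first community. Whatever its coin shows, a pair has no edges with probability $\beta$. So the number $J$ of such pairs is $\mathrm{Binomial}(n/2,\beta)$, and $J\ge0.45n\beta$ with probability tending to one.

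Given the data, the coins of these $J$ pairs are still independent and fair. Hence, with probability tending to one, at least $J/3$ of their first members are mislabeled under each of the two permutations. When $K=2$, every mislabeled node lies in $\mathcal C_1\triangle\hat{\mathcal C}_{\pi(1)}$. Thus $\hat f\ge(J/3)/(n/2)\ge\beta/4$. Some fixed outcome of the coins makes this event at least as likely as it is on average.
\end{proof}

\subsection{Proof of Lemma \ref{km}}
\begin{proof}
Put $\gamma=\sqrt{K\kappa}\,\|Y\|$. We may assume that $\gamma\le1/50$. Then $\|\hat U-UT\|\le\|Y^0\|_F+\|Y\|\le1/25$, so the singular values of $T$ lie in $[0.96,1.04]$. The unit vectors $y_k=T_k/\|T_k\|$ therefore satisfy $\|y_k-y_{k'}\|\ge0.96\sqrt2/1.04>1$ for $k\ne k'$.

Row $i$ of $UT$ is a positive multiple of $y_{z(i)}$, of length at least $0.96(\kappa n_{\min})^{-1/2}$. The inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$, which also holds with our convention for $x=0$, gives
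\[
\|x_i-y_{z(i)}\|\le\tfrac1{20}\sqrt{n_{\min}/n}+\epsilon_i,\qquad
\epsilon_i:=\tfrac52\sqrt{\kappa n_{\min}}\,\|Y_i\|,\qquad
\|\epsilon\|\le\tfrac52\gamma\sqrt{n_{\min}}\le\tfrac1{20}\sqrt{n_{\min}} .
\]
So the true labels with centers $y_k$ have K-means cost at most $n_{\min}/100$. By optimality and the triangle inequality, $\sum_i\|\hat y_{\hat z(i)}-y_{z(i)}\|^2\le n_{\min}/25$. Every community has at least $n_{\min}$ members, so every $y_k$ has a fitted center within distance $1/5$. These centers are distinct, and we relabel them so that $\|\hat y_k-y_k\|\le1/5$.

If $\epsilon_i\le1/5$, then $x_i$ is within $0.45$ of $\hat y_{z(i)}$ and at least $0.55$ from every other center, so $\hat z(i)=z(i)$. Hence at most $25\|\epsilon\|^2\le157\gamma^2n_{\min}$ nodes are mislabeled, and $\hat f\le157\gamma^2$.
\end{proof}

\subsection{Proof of Lemma \ref{quad}}
\begin{proof}
Put $\tau=\sqrt{v/\ell}\ge1$ and $d_j=\phi_j\|\theta\|_1\le\mu$, and note that $\sum_j\theta_{\max}\phi_jd_j=v$. Call column $j$ \emph{light} if $d_j\le\tau$ and \emph{heavy} otherwise. We have $\off(WW')=\sum_jX_j$, where $X_j=\off(ww')$ and $w$ is the $j$-th column of $W$. The $X_j$ are independent and centered.

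Let $j$ be light and $q\ge2$. The absolute sum of row $i_0$ of $\E X_j^q$ is at most
\[
\sum\big|\E\,w_{i_0}w_{i_1}^2\cdots w_{i_{q-1}}^2w_{i_q}\big|,
\]
summed over walks $i_0,i_1,\dots,i_q$ whose consecutive nodes differ. A term vanishes unless $i_q$ was visited earlier. Also $|\E w_i^a|\le\theta_i\phi_j$ for all integers $a\ge1$, so each term is at most the product of the weights $\theta_i\phi_j$ of the distinct nodes visited. We sum these products step by step.

The start contributes at most $\theta_{\max}\phi_j$, and the first step at most $d_j$. Step $s$, for $2\le s\le q-1$, goes to a new node or to one of at most $s-1$ old nodes, so it contributes at most $d_j+s-1\le s\tau$. The last step has fewer than $q$ choices. The norm of a symmetric matrix is at most its largest absolute row sum, and so
\[
\|\E X_j^q\|\le q!\,\tau^{q-2}\,\theta_{\max}\phi_jd_j .
\]
By (I1) with $\sum_j\sigma_j^2\le2v$, the sum over light columns has norm at most $10\sqrt{v\ell}$, except with probability $2nN^{-4}$.

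Let $W_h$ consist of the heavy columns. Their contribution $W_hW_h'-\diag(W_hW_h')$ is a difference of two positive semidefinite matrices of norm at most $\|W_h\|^2$, so its norm is at most $\|W_h\|^2$. The variances in a column of $W_h$ sum to at most $\mu$. Those in a row sum to at most
\[
\sum_{j\text{ heavy}}\theta_{\max}\phi_j\le v/\tau=\sqrt{v\ell}.
\]
By (I2), $\|W_h\|^2\lesssim\mu+\sqrt{v\ell}+\ell$ with probability at least $1-N^{-2}$. Finally, $\ell\le\sqrt{v\ell}$.
\end{proof}

\subsection{Proof of Lemma \ref{lin}}
\begin{proof}
Let $\Psi$ be any fixed matrix with $m$ rows and $\|\Psi\|\le\sqrt v$, and put $\xi_i=\|W_i\Psi\|$. Clipping the rows of $W\Psi$ at a length $t$ leaves a remainder $H$ with $\|H\|_F^2=\sum_i(\xi_i-t)_+^2$. Thus $\|H\|_F$ is the distance from $W\Psi$ to the convex set of matrices whose rows have length at most $t$. It is therefore a convex $\sqrt v$-Lipschitz function of $A$. By (I3), with probability at least $1-e^{-x}$,
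\begin{align}\label{clip}
\|H\|\le\Big(\sum_i\E(\xi_i-t)_+^2\Big)^{1/2}+\sqrt{2vx}.
\end{align}
Now take $\Psi=\Omega'$ and $x=2\ell$. The columns $\omega_j$ of $\Omega$ satisfy $\sum_j\|\omega_j\|^2\le v$ and $\|\omega_j\|^2\le np^2=p\mu$. Expanding the fourth power of $\xi_i=\|\sum_jW_{ij}\omega_j\|$ and using $\E W_{ij}^4\le\E W_{ij}^2\le p$, we get
\[
\E\xi_i^4\le3\Big(p\sum_j\|\omega_j\|^2\Big)^2+p\sum_j\|\omega_j\|^4\le3p^2v^2+p^2\mu v\le4p^2v^2 .
\]
Since $(\xi_i-t)_+\le\xi_i^2/t$, the first term of (\ref{clip}) is at most $2\sqrt n\,pv/t=200\sqrt\kappa\,\mu v/\lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
By Lemma \ref{pop} and (\ref{basic}), $\lambda\le v$. If $\mu>v$, the last term of the bound exceeds one, so assume that $\mu\le v$. Expanding $\off(AA')$ and writing $W\Omega'=G+H$ as in Lemma \ref{lin} gives
\[
S=\Omega\Omega'+G+G'+R,\qquad R=H+H'+\off(WW')-\diag(\Omega\Omega'+2W\Omega').
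\]
The diagonal entries of $\Omega\Omega'$ are at most $b$. By Hoeffding's inequality, those of $W\Omega'$ are all at most $\sqrt{2b\ell}\le\sqrt{2v\ell}$ in absolute value, except with probability $2nN^{-4}$. Lemmas \ref{quad} and \ref{lin} then show that, with probability $1-O(N^{-2})$,
\[
\|R\|\lesssim\sqrt{v\ell}+b+\sqrt\kappa\,\mu v/\lambda .
\]
It remains to prove that $\min(\hat f,1)\lesssim K\kappa\|R\|^2/\lambda^2$, and for this we may assume that $\|R\|\le\lambda/4$. Since $\|G\|\le t\sqrt n\le\lambda/100$, Weyl's inequality shows that $S$ has $K$ eigenvalues of at least $\lambda/2$. Hence $\|\hat\Lambda^{-1}\|\le2/\lambda$. The eigenvector equation reads
\[
\hat U=(\Omega\Omega'+G')\hat U\hat\Lambda^{-1}+G\hat U\hat\Lambda^{-1}+R\hat U\hat\Lambda^{-1}.
\]
Each column of $G'$ is a multiple of a column of $\Omega W'$, so the first term has the form $UT$. The rows of the second have length at most $2t/\lambda=1/(50\sqrt{\kappa n})$. The third has norm at most $2\|R\|/\lambda$. Lemma \ref{km} completes the proof.
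\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
Put $\zeta=\kappa\mu v/\lambda^2$. The left side in Theorem \ref{main} is at most one, so $\zeta^2$ may be replaced by $\min(\zeta,\zeta^2)$. The two conditions in (a) say, respectively, that $\zeta$ and $\zeta^2$ are $O(\kappa v\ell/\lambda^2)$. To remove the cap, note that $\hat f\le n/n_{\min}\le Kn_{\max}/n_{\min}$, and hence $\hat f\le K(n_{\max}/n_{\min})\min(\hat f,1)$. For balanced networks $\kappa\mu^2v/\lambda^2\asymp n/m$, which gives (b).
\end{proof}

\subsection{Proof of Theorem \ref{tall}}
\begin{proof}
Put $d=\rho m$, so that $\lambda\asymp v\asymp\mu d$. By Corollary \ref{cor} we may assume that $n>m\ell$, which gives $\mu\gtrsim d\ell$ and $d+\ell\lesssim\sqrt{v\ell}$. Since $\hat f=O(1)$, we may also assume that $d$ exceeds a large constant.

Write $S=AA'-D$, where $D=\diag(AA')$. The matrix $\Delta=\E W'W$ is deterministic and diagonal, with $\|\Delta\|\le\mu$. With probability $1-O(N^{-2})$,
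\begin{align}\label{events}
\|W\|\lesssim\sqrt\mu,\qquad\|D\|\lesssim d+\ell,\qquad\|A'A-\Omega'\Omega-\Delta\|\lesssim\sqrt{vd\ell}.
\end{align}
The first bound is (I2), and the second is the scalar Bernstein inequality. The matrix in the third is
\[
(W'\Omega+\Omega'W)+\off(W'W)+\{\diag(W'W)-\Delta\}.
\]
Here $\|W'\Omega\|_F\lesssim\sqrt{vd}+\sqrt{v\ell}$ by (I3), because $\E\|W'\Omega\|_F^2\le mpv$. The proof of Lemma \ref{quad} applies to $A'$, with $v_c\asymp v$ and $mp$ in place of $v$ and $\mu$, and gives $\|\off(W'W)\|\lesssim\sqrt{v\ell}+d$. The last part has norm $O(\sqrt{\mu\ell}+\ell)$ by the scalar Bernstein inequality.

On the event (\ref{events}), $\|A\|\lesssim\sqrt v$, and the $K$-th largest eigenvalue of $S$ is at least $(\sqrt\lambda-\|W\|)^2-\|D\|\ge\lambda/2$. Hence $\mu\|\hat\Lambda^{-1}\|\le1/2$, and $V=A'\hat U\hat\Lambda^{-1}$ satisfies $\|V\|\lesssim v^{-1/2}$. The eigenvector equation becomes
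\begin{align}\label{eig}
\hat U=\Omega V+WV-D\hat U\hat\Lambda^{-1},\qquad\|D\hat U\hat\Lambda^{-1}\|\lesssim\sqrt{\ell/v}.
\end{align}
Multiplying by $A'$ and using (\ref{events}) gives $V\hat\Lambda=\Delta V+\Omega'\Omega V+\Xi$ with $\|\Xi\|\lesssim\sqrt{d\ell}$. Iterating this identity,
\[
V=\sum_{a\ge0}\Delta^a(\Omega'\Omega V+\Xi)\hat\Lambda^{-a-1}.
\]
The terms containing $\Xi$ contribute $O(\sqrt{\mu d\ell}/v)=O(\sqrt{\ell/v})$ to $WV$. Since $\Omega'\Omega=\Omega'UU'\Omega$, (\ref{eig}) yields, up to an error of norm $O(\sqrt{\ell/v})$,
\[
\hat U=\Omega V+\sum_{a\ge0}W\Psi_a\Gamma_a,\qquad
\Psi_a=(\Delta/\mu)^a\Omega'U,\qquad
\Gamma_a=\mu^aU'\Omega V\hat\Lambda^{-a-1}.
\]
The matrices $\Psi_a$ are deterministic with $\|\Psi_a\|\le\sqrt v$, and $\|\Gamma_a\|\le C_12^{-a}/v$ for a constant $C_1$.

Clip the rows of each $W\Psi_a$ at $t=v/(100C_1\sqrt{\kappa n})$, writing $W\Psi_a=G_a+H_a$. The rows of $Y^0=\sum_aG_a\Gamma_a$ then have length at most $1/(50\sqrt{\kappa n})$. Each entry of $W\Psi_a$ is a sum of independent centered terms bounded by $p\sqrt n\asymp t/d$, with total variance at most $pv\asymp t^2/d$. Bernstein's inequality gives $\PP(\|W_i\Psi_a\|\ge st)\le2Ke^{-csd}$ for $s\ge1$. Integrating, $\E(\|W_i\Psi_a\|-t)_+^2\lesssim t^2e^{-cd}$.

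By (\ref{clip}) with $x=2\ell+a$, with probability $1-O(N^{-2})$ we have $\|H_a\|\lesssim ve^{-cd/2}+\sqrt{v(\ell+a)}$ for all $a$ at once. Therefore $\hat U=\Omega V+Y^0+Y$ with $\|Y\|\lesssim e^{-cd/2}+\sqrt{\ell/v}$. Since $\Omega V=U(U'\Omega V)$, Lemma \ref{km} gives $\hat f\lesssim e^{-cd}+\ell/v$.
\end{proof}

\end{document}
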